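# Smallest Splittings of Constrained ABA Frameworks and Hilbert's Tenth Problem over ℚ

Claude

*Autonomous unpublished manuscript*

## Abstract

Extensions of a constrained assumption-based argumentation (CABA) framework can be constructed without grounding from a *splitting*: a finite, instance-disjoint, non-overlapping set of constrained arguments that represents all ground arguments. We study how small splittings can be over linear rational arithmetic, where each argument carries a conjunction of linear constraints. We show that splittings encode solutions of polynomial equations. Some acyclic frameworks therefore need doubly exponentially many arguments, although linearly many suffice once √2 is adjoined. Using the recently announced Diophantine definition of ℤ in ℚ, we then prove that smallest splittings are uncomputable, even for acyclic frameworks. On the same basis, no algorithm that finds a splitting whenever one exists has a computable bound on its output, even on frameworks that have a splitting of constant size.

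## 1 Introduction

De Angelis et al. [9] introduced CABA, which extends Assumption-Based Argumentation (ABA) [5] with variables constrained over infinite domains. Their method for constructing extensions has two stages. First, the *Argument Splitting* procedure divides constrained arguments until no two share an instance and every partial attack is full. We call such an outcome a *splitting*. Then extensions are selected from the resulting finite attack graph.

The cost of the second stage depends on the size of the splitting. One would therefore like to improve the first stage so that it finds a splitting whenever one exists, and finds a small one. The obstacle is a choice that the procedure leaves open.

**Example 1.1.** Let $a,b,c$ be assumption predicates with contraries $\bar a,\bar b,\bar c$, and consider these rules.

R1. $\bar a(X,Y)\leftarrow 2X\le Y,\ Y\le X$

R2. $\bar b(X,Y)\leftarrow a(X,Y)$

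R3. $\bar c(X,Y)\leftarrow X>0,\ Y>0,\ U>0,\ Y<V,\ b(X,U),\ b(U,V)$

The argument from R1 attacks the argument from R2 on a thin sector of the plane. The rest of the plane is not convex, so it has to be divided between several arguments. We may divide it along the ray $Y=\lambda X$, $X>0$, for any rational $\lambda\in(1,2)$. The argument from R3 must then be split in turn, and one of its parts claims $\bar c(X,Y)$ exactly for $0<Y<\lambda^2X$. The slope $\lambda$, which occurs nowhere in the framework, acts as an unknown, and a linear rule has squared it.

We develop this observation into lower bounds that apply to every method of computing splittings. We work with *simple* frameworks, whose rule bodies contain only constraints and assumptions (Definition 4.1).

*Contributions.*

(1) We give upper bounds for simple frameworks (Sect. 4). A splitting can be found whenever one exists, and acyclic frameworks have splittings of doubly exponential size. The existence of a splitting of a given size reduces to Hilbert's tenth problem over ℚ.

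(2) We prove a converse reduction (Sects. 5 and 6.1). It shows that the doubly exponential bound is tight. It also yields frameworks that can be split over $\mathbb Q(\sqrt2)$ but not over ℚ.

(3) Using the Diophantine definition of ℤ in ℚ [4, 15], we construct one framework with an integer parameter $t$ whose smallest splitting has, up to a constant factor, as many arguments as the least element of the $t$-th computably enumerable set (Sect. 6.2). Hence no algorithm can both find splittings whenever they exist and keep them near the optimum. Even for acyclic frameworks and a fixed $k$, it is undecidable whether $k$ arguments suffice.

All proofs are in the Appendix.

## 2 Related work

In [9], Argument Splitting is proved correct when it terminates. That paper also remarks, without proof, that the existence of a finite splitting is undecidable. It gives no size bounds and leaves complexity for future work. We know of no subsequent bounds. Note that our results on acyclic frameworks concern a class in which a splitting can always be computed.

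Infinite argumentation frameworks have been studied through automata [3] and computability theory [2], with the focus on reasoning tasks. The splitting of ABA frameworks in [7] is a different operation, which decomposes a framework into subframeworks.

Argument Splitting is a form of partition refinement [6, 13]. When blocks may be arbitrary definable sets, there is a unique coarsest stable refinement. Our lower bounds arise because a block in CABA must be described by a conjunction.

Encoding arithmetic in geometric choices goes back to von Staudt and underlies Mnëv's universality theorem [11]. The closest precedents for our results are due to Sturmfels [14], who related rational realisability of matroids and polytopes to Hilbert's tenth problem over ℚ, and Abrahamsen [1], who proved that minimum convex cover is $\exists\mathbb R$-complete and can require irrational vertices. Irrationality also occurs in nonnegative matrix factorisation [8]. Those results concern a prescribed configuration or number of pieces. Our encoding has to survive an arbitrary number of additional pieces, and this is what produces unbounded gaps.

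Doubly exponential growth is familiar from linear quantifier elimination [16]. Here it is forced on every algorithm even where a linear-size answer exists.

## 3 Background

*Theories of constraints.* For a subfield $K\subseteq\mathbb R$, linear arithmetic over $K$ has domain $K$. Its atomic constraints compare affine expressions with coefficients in $K$ by $<,\le,=,\ne,\ge$ or $>$. The case $K=\mathbb Q$ is the theory LRA of [9], and is meant unless another field is named. These theories admit quantifier elimination. Their definable sets are called *semilinear*.

*CABA frameworks.* A flat CABA framework specifies assumption predicates, their contraries, and rules whose heads are neither constraints nor assumptions. Our frameworks have finitely many predicates and rules, with rational coefficients, so they can be read over any $K$.

A *most general argument* $C\cup A\vdash p(\mathsf X)$ records the constraints $C$ and the assumptions $A$ at the leaves of a derivation of $p(\mathsf X)$, where $C$ must be consistent. A *constrained argument* is obtained from a most general one by adding finitely many constraints, possibly on new variables, while preserving consistency. Substitutions are also allowed in [9], but they can be replaced by equations.

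Each solution of the constraints gives a *ground instance*, which is identified by its claim and its set of assumptions [9, Def. 5.10].

*Attacks.* A ground argument attacks another if its claim is the contrary of an assumption of the other. By [9, Thm. 6.6]:

- $\alpha$ *partially attacks* $\beta$ iff some ground instance of $\beta$ is attacked by a ground instance of $\alpha$;
- $\alpha$ *fully attacks* $\beta$ iff every ground instance of $\beta$ is so attacked.

A set of constrained arguments is *instance-disjoint* if distinct members share no ground instance. It is *non-overlapping* if every partial attack between members is full.

*Diophantine sets.* Let $W_1,W_2,\dots$ be a standard enumeration of the computably enumerable sets of positive integers. By the Davis–Putnam–Robinson–Matiyasevich (DPRM) theorem [10], every computably enumerable relation on ℤ is a projection of the set of integer zeros of an integer polynomial.

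Hilbert's tenth problem over ℚ asks for an algorithm that decides whether an integer polynomial has a rational zero. A negative answer was given in [12]. We use the following stronger result of Bhargava and Burungale [4] and of Sun [15].

**Theorem 3.1 ([4, 15]).** *There is an integer polynomial $D(x,\mathsf y)$ such that a rational $x$ is an integer iff $D(x,\mathsf y)=0$ for some rational tuple $\mathsf y$.*

The works [4, 12, 15] are recent preprints. Theorem 3.1 is used only in Sect. 6.2.

## 4 Splittings of Simple Frameworks

**Definition 4.1.** A flat CABA framework is *simple* if:

- each assumption predicate $a$ has its own contrary predicate $\bar a$, which is not an assumption predicate;
- each rule body consists of constraints and of assumptions with pairwise distinct predicates;
- no two rules have both the same head predicate and the same set of assumption predicates.

It is *acyclic* if the graph with an arc from each body predicate to the head predicate of its rule, and from each $\bar a$ to $a$, has no directed cycle.

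Up to renaming, a simple framework has one most general argument for each rule with consistent constraints, and one argument $\{a(\mathsf X)\}\vdash a(\mathsf X)$ for each assumption predicate. No two of these share a ground instance.

**Definition 4.2.** A *splitting* of a framework over $K$ is a finite, instance-disjoint, non-overlapping set of constrained arguments whose ground instances comprise all ground arguments. A *disjunctive splitting* is defined likewise, except that the added constraints may be arbitrary quantifier-free formulas. The *size* of a framework or a splitting is its number of symbols, with each variable and each coefficient counting as one.

If Argument Splitting terminates on the most general arguments, it returns a splitting [9, Thm. 7.20]. Our upper bounds are on size and our lower bounds are on the number of arguments, so both hold for either measure.

**Theorem 4.3.** *For simple frameworks $F$ over ℚ:*

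1. *Given $F$ and $k$, one can compute an integer polynomial that has a rational zero iff $F$ has a splitting of size at most $k$.*
2. *There is an algorithm that returns a splitting of $F$ whenever one exists.*
3. *If $F$ is acyclic and has size $n$, one can compute a splitting of size $2^{2^{O(n)}}$.*

By Points (1) and (3), an algorithm for Hilbert's tenth problem over ℚ would yield splittings of least size for all acyclic simple frameworks. Any proof that these are uncomputable must therefore use, or establish, the undecidability of that problem.

## 5 Cut Systems

We now describe how the slopes of Example 1.1 propagate through a framework. Sums and products of sets of numbers are taken elementwise, over all pairs.

**Definition 5.1.** A *cut system* consists of finitely many *names*, some of which are *inputs*, and finitely many inclusions of the following forms, where $a,b,c$ are names and $q$ is a positive rational:

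(I1) $T_a\subseteq T_c$;

(I2) $\{q\}\cup\{s\in T_a: s<q\}\subseteq T_c$;

(I3) $T_a+T_b\subseteq T_c$;

(I4) $T_a\cdot T_b\subseteq T_c$.

The names on the left are the *sources* of the inclusion, and $c$ is its *target*.

A *weak solution* over $K$ assigns finite sets $T_a\subseteq K_{>0}$ to the names so that all inclusions hold. It is a *solution* if $T_z\neq\emptyset$ for every input $z$. It is a *proper solution* if $T_z\cap(1,2)\ne\emptyset$ for every input $z$. Its *cost* is
$$\sum_{\text{names }a}(|T_a|+1)\;+\sum_{\text{inclusions}}\ \prod_{\text{sources }a}(|T_a|+1).$$

We write $q\in T_c$ for (I2) with a fresh source, which we take to be empty when constructing solutions. Nested expressions abbreviate several inclusions with fresh intermediate names.

**Example 5.2.** Let $z$ be an input, and take
$$T_z\cdot T_z\subseteq T_e,\qquad 2\in T_e,\qquad \tfrac12(T_e+T_e)\subseteq T_e.$$
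A finite set closed under midpoints has at most one element. Hence every solution has $T_e=\{2\}$ and $T_z=\{\sqrt2\}$. In particular, there is no solution over ℚ.

### 5.1 Mapping Cut Systems to CABA

First we replace each occurrence of a source $a$ by a fresh name $a'$ and add $T_a\subseteq T_{a'}$. Solutions of the new system restrict to solutions of the old one. Weak solutions of the old one extend by $T_{a'}=T_a$, at a constant factor in cost. After this step, no inclusion repeats a source, and no two inclusions have the same sources and target.

**Definition 5.3.** The framework $F_{\mathcal S}$ of a cut system $\mathcal S$ has a binary assumption predicate for each name. For each inclusion it has the corresponding rule:

(I1) $\bar c(X,Y)\leftarrow X>0,\ Y>0,\ a(X,Y)$

(I2) $\bar c(X,Y)\leftarrow X>0,\ Y>0,\ Y<qX,\ a(X,Y)$

(I3) $\bar c(X,Y)\leftarrow X>0,\ Y>0,\ U>0,\ V>0,\ Y<U+V,\ a(X,U),\ b(X,V)$

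(I4) $\bar c(X,Y)\leftarrow X>0,\ Y>0,\ U>0,\ V>0,\ Y<V,\ a(X,U),\ b(U,V)$

For each input $z$ it also has three fresh assumption predicates $\mathit{gap},\mathit{cut},\mathit{rot}$, and the rules:

(G1) $\overline{\mathit{gap}}(X,Y)\leftarrow 2X\le Y,\ Y\le X$

(G2) $\overline{\mathit{cut}}(X,Y)\leftarrow \mathit{gap}(X,Y)$

(G3) $\overline{\mathit{rot}}(X,Y)\leftarrow X>0,\ Y>0,\ \mathit{cut}(X-2Y,\,2X-Y)$

(G4) $\bar z(X,Y)\leftarrow X>0,\ Y>0,\ \mathit{cut}(X,Y)$

(G5) $\bar z(X,Y)\leftarrow X>0,\ Y>0,\ \mathit{rot}(X,Y)$

Rules (G1) and (G2) force a division of the plane, as in Example 1.1. A splitting could place its dividing rays outside the positive quadrant. Rule (G3) then maps one of them back into it.

The framework $F_{\mathcal S}$ is simple, and its size is linear in that of $\mathcal S$. It is acyclic if the arcs from sources to targets form no directed cycle.

**Theorem 5.4.** *Let $\mathcal S$ be a cut system and $K$ a subfield of ℝ.*

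1. *If $\Delta$ is a splitting of $F_{\mathcal S}$ over $K$, then $\mathcal S$ has a solution over $K$ with $|T_a|\le|\Delta|$ for every name $a$.*
2. *If $\mathcal S$ has a proper solution over $K$ of cost $s$, then $F_{\mathcal S}$ has a splitting over $K$ of size $O(s)$.*
3. *If $\mathcal S$ has a weak solution over $K$ of cost $s$, then $F_{\mathcal S}$ has a disjunctive splitting over $K$ of size $O(s)$.*

In Point (1), the arguments of $\Delta$ may use disequations, additional variables, and constraints unrelated to those of the framework. The proof does not use instance-disjointness.

## 6 Lower Bounds for Splittings

### 6.1 Splittings and Polynomial Equations

For a polynomial $p$, let $|p|$ be its number of symbols when it is written as a sum of products of coefficients and variables.

**Theorem 6.1.** *Given $p\in\mathbb Q[z_1,\dots,z_n]$ and $m$, with $n,m\ge1$, one can construct a simple framework $E_p$ of size $O(|p|+n)$ and an acyclic simple framework $E_{p,m}$ of size $O(|p|+n+m)$ such that, for every subfield $K\subseteq\mathbb R$:*

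1. *If $p$ has a zero in $(K\cap(1,2))^n$, both frameworks have splittings over $K$ of linear size.*
2. *If $p$ has no zero in $K_{>0}^n$, then $E_p$ has no splitting over $K$, and every splitting of $E_{p,m}$ over $K$ has at least $2^{2^m}$ arguments.*
3. *Both frameworks have disjunctive splittings over $K$ of linear size.*

**Example 6.2** (Ex. 5.2 contd.). Let $p=z^2-2$. Over ℚ, no run of Argument Splitting on $E_p$ terminates, and every splitting of $E_{p,m}$ has at least $2^{2^m}$ arguments. Thus Theorem 4.3(3) is tight up to the constant in the top exponent. Over $\mathbb Q(\sqrt2)$, the same frameworks have splittings of size $O(1)$ and $O(m)$, respectively.

Every real number field is needed by some framework.

**Corollary 6.3.** *For every number field $K_0\subseteq\mathbb R$ there is a simple framework with rational coefficients that has a splitting over a subfield $K\subseteq\mathbb R$ iff $K_0\subseteq K$.*

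Moreover, the right slope cannot be determined from the two arguments at hand.

**Corollary 6.4.** *Consider an implementation of Argument Splitting over ℚ in which splitting $\beta$ against a partial attacker $\alpha$ partitions the ground instances of $\beta$ in a way that depends only on $\alpha$ and $\beta$. There is a simple framework that has a splitting, but on whose most general arguments the implementation does not terminate, in whatever order it selects pairs.*

### 6.2 Smallest Splittings

By Theorem 4.3(1), the set of size bounds that a simple framework can meet is computably enumerable. Our main theorem shows that the least such bound can track the least element of an arbitrary computably enumerable set. All three results of this subsection rely on Theorem 3.1.

**Theorem 6.5.** *There are a constant $\kappa$ and simple frameworks $F(t)$, for $t=1,2,\dots$, which differ only in one coefficient, equal to $t$, such that:*

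1. *If $W_t=\emptyset$, then $F(t)$ has no splitting over ℚ.*
2. *If $W_t\ne\emptyset$, then every splitting of $F(t)$ over ℚ has more than $\min W_t$ arguments, and some splitting has size at most $\kappa\cdot\min W_t$.*
3. *Every $F(t)$ has a disjunctive splitting over ℚ, and a splitting over $\mathbb Q(\sqrt2)$, of size at most $\kappa$.*

Hence the two improvements proposed in the Introduction are incompatible.

**Corollary 6.6.** *Consider any algorithm that returns a splitting of every simple framework over ℚ that has one. For every computable $f:\mathbb N\to\mathbb N$ there is a $t$ such that $F(t)$ has a splitting of size at most $\kappa$, but the algorithm returns more than $f(t)$ arguments.*

For acyclic frameworks, no algorithm avoids the doubly exponential growth of Theorem 4.3(3), even on inputs whose optimum is linear.

**Corollary 6.7.** *For acyclic simple frameworks over ℚ:*

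1. *There is a fixed $k$ for which it is undecidable whether a splitting with at most $k$ arguments exists.*
2. *For every algorithm that returns a splitting of each such framework, and every $m\ge1$, there is an input of size $O(m)$ that has a splitting of size $O(m)$ and on which the algorithm returns at least $2^{2^m}$ arguments. The implied constants are absolute.*

## 7 Conclusions

For simple frameworks over linear rational arithmetic, splittings can be found whenever they exist, and doubly exponential size suffices in the acyclic case. That bound is tight. Given Theorem 3.1, neither guarantee can be combined with near-optimal output. All our lower bounds use binary predicates and rules with at most four variables and two assumptions.

These bounds concern the representation of arguments, rather than the complexity of acceptance. Every framework of Sect. 6 has a disjunctive splitting of linear size, which is a reason for implementations of CABA to admit disjunctions inside arguments.

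We have not computed the constants $k$ and $\kappa$. We also leave open whether similar bounds hold for unary predicates or for linear integer arithmetic.

## Appendix: Proofs

We use the following terminology for a set $\Delta$ of constrained arguments of a simple framework.

If $\alpha\in\Delta$ has claim predicate $\bar a$, the tuples $\mathsf x$ such that some ground instance of $\alpha$ claims $\bar a(\mathsf x)$ form a *claim set of $a$*. If $\beta\in\Delta$ has an assumption with predicate $a$, the tuples $\mathsf x$ such that some ground instance of $\beta$ assumes $a(\mathsf x)$ form a *support set of $a$*. All these sets are semilinear. By the description of attacks in Sect. 3:

> (∗) $\Delta$ is non-overlapping iff, for every $a$, each support set of $a$ is contained in or disjoint from each claim set of $a$.

### Proof of Theorem 4.3

(1) Up to renaming, there are finitely many templates for sets of constrained arguments of size at most $k$, if the coefficients in the added constraints are left as unknowns $\mathsf c$. Consistency, coverage of the ground arguments, disjointness and (∗) are first-order conditions. So for each template there is a formula $\varphi(\mathsf c)$ in the language of ordered fields saying that it is a splitting.

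For rational $\mathsf c$, the sentence $\varphi(\mathsf c)$ is linear in its quantified variables. By linear quantifier elimination, it has the same truth value over ℚ as over ℝ. By the Tarski–Seidenberg theorem, we can compute a formula equivalent to $\varphi$ over ℝ that is built from polynomial conditions $g(\mathsf c)=0$ and $g(\mathsf c)>0$ by conjunction and disjunction.

Over ℚ, the four-square theorem makes $g>0$ equivalent to the solvability of $g\cdot(y_1^2+\dots+y_4^2)=1$. Conjunctions of equations are expressed by sums of squares, and disjunctions by products. Taking the disjunction over all templates and clearing denominators gives the polynomial.

(2) Whether a given finite set is a splitting is a sentence of linear arithmetic, and so is decidable. Enumerate all finite sets of constrained arguments and test each one.

(3) A *sign class* of a finite set $G$ of affine functions is a non-empty set obtained by prescribing the sign of each function in $G$. We use the standard bound that $h$ functions in $w$ variables have at most $(2h+1)^w$ sign classes.

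To *eliminate* a variable $y$ from $G$, solve $g=0$ for $y$ for each $g\in G$ that involves $y$. Let $G'$ consist of the pairwise differences of these roots, together with the functions of $G$ that do not involve $y$. Then $|G'|\le|G|^2$. The signs of $G'$ at a point determine the order of the roots, and hence which sign classes of $G$ lie above that point. So the projection of each sign class of $G$ is a union of sign classes of $G'$.

By adding equations, we may assume that all argument positions in a rule hold distinct variables. This keeps the size $O(n)$. Following the acyclic order, we define a set $H_p$ of affine functions for each predicate $p$, with $H_a=H_{\bar a}$ for assumptions. For a rule $R$:

- Collect the functions that occur in its constraints and, for each assumption predicate $a$ in its body, the functions of $H_a$ applied to the variables of that assumption.
- Eliminate the variables that occur only in constraints, obtaining $G_R$.
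- Eliminate the variables of the assumptions, obtaining $G'_R$.

For a predicate $p$ that is not an assumption predicate, let $H_p$ be the union of the sets $G'_R$ over the rules with head predicate $p$.

The ground instances of the argument from $R$ form a union of sign classes of $G_R$. Take one constrained argument for each of these classes. Split $\{a(\mathsf X)\}\vdash a(\mathsf X)$ along the sign classes of $H_a$. Each support set of $a$ then lies in one sign class of $H_a$, and each claim set of $a$ is a union of such classes. By (∗), we have a splitting.

The construction performs $O(n)$ collections, eliminations and unions. Each of them at most cubes a common upper bound on the cardinalities so far, starting from a bound that is $O(n)$ and exceeds the size of the framework. So all the sets of functions, and the splitting, have size $2^{2^{O(n)}}$. □

### Proof of Theorem 5.4

For $\lambda\in K_{>0}$ and $\varepsilon>0$, define the following subsets of $K^2$:
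$$\Omega=\Omega_\infty=\{x>0,\ y>0\},\qquad \Omega_\lambda=\{(x,y)\in\Omega: y<\lambda x\},\qquad B_0=\{2x\le y\le x\},$$
$$\Lambda(\lambda,\varepsilon)=\{(x,y)\in\Omega:\ x<\varepsilon,\ \lambda-\varepsilon<y/x<\lambda\}.$$
Let $L(x,y)=(x-2y,\,2x-y)$.

We say that $S\subseteq K^2$ *has an edge at* $\lambda$ if

- $y\le\lambda x$ for all $(x,y)\in S\cap\Omega$, and
- $S\supseteq\Lambda(\lambda,\varepsilon)$ for some $\varepsilon>0$.

A set has an edge at no more than one $\lambda$. We need three lemmas.

**Lemma A.1.** *A semilinear set either contains $\Lambda(\lambda,\varepsilon)$ for all small $\varepsilon$, or is disjoint from it for all small $\varepsilon$. Consequently, if a finite union of semilinear sets has an edge at $\lambda$, so does one of them.*

*Proof.* Put $y=(\lambda-\delta)x$ with $0<x,\delta<\varepsilon$. An affine function $k_0+k_1x+k_2y$ becomes $k_0+x(k_1+k_2\lambda-k_2\delta)$. For small $\varepsilon$, its sign is that of the first non-zero number among $k_0$, $k_1+k_2\lambda$ and $-k_2$, or is zero if there is none. Thus every linear constraint has a constant truth value on $\Lambda(\lambda,\varepsilon)$ for small $\varepsilon$. Both statements follow. □

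**Lemma A.2.** *Let $\Delta$ be a splitting of $F_{\mathcal S}$ and $R$ a rule with head predicate $\bar c$. For some, possibly none, of the assumption predicates $a$ of $R$, choose a claim set $S_a$ of $a$. Consider the ground arguments from $R$ whose $a$-assumption lies in $S_a$ for each chosen $a$. The set $S$ of points that they claim is a union of claim sets of $c$.*

*Proof.* Each of these ground arguments is an instance of some $\beta\in\Delta$. Since the framework is simple, $\beta$ comes from $R$. For each chosen $a$, the support set of $\beta$ meets $S_a$, so by (∗) it is contained in $S_a$. Hence all instances of $\beta$ are among the ground arguments considered, and the claim set of $\beta$ lies in $S$. □

**Lemma A.3.** *Suppose that the claim sets of finitely many constrained arguments from (G2) cover $K^2$, and that each is contained in or disjoint from $B_0$. Then for one of these sets $C$, either $C$ or $L^{-1}(C)$ has an edge at some $\lambda\in K_{>0}$.*

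*Proof.* By Lemma A.1, one of the claim sets, say $C$, contains some $\Lambda(1/3,\varepsilon)$. As $B_0\cap\Omega=\emptyset$, this $C$ is disjoint from $B_0$.

*Step (1): the closure $\overline C$ in $\mathbb R^2$ is a convex polyhedron defined over $K$.* The set $C$ is the projection of the $K$-solutions of a consistent conjunction of constraints. Delete the disequations and make the strict inequalities weak. This defines a closed real polyhedron $M$ over $K$, and its $K$-points are dense in it.

Fix a solution $\mathsf s$ of the original conjunction, and let $\mathsf x$ be a $K$-point of $M$. For $\tau\in K\cap(0,1]$, the point $(1-\tau)\mathsf x+\tau\mathsf s$ satisfies all the original equations and inequalities. Each disequation fails for at most one $\tau$. So the original solutions are dense in $M$. The projection of $M$ is a closed polyhedron defined over $K$, and it therefore equals $\overline C$.

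*Step (2): $\overline C$ has a boundary ray at the origin.* Since $C\supseteq\Lambda(1/3,\varepsilon)$, the polyhedron $\overline C$ has non-empty interior and contains an initial segment of the ray from the origin through $(3,1)$. The origin is not an interior point, because otherwise $C$ would meet the interior of $B_0$.

Hence $\overline C$ is contained in a closed sector $\Gamma$ with apex at the origin and angle in $(0,\pi]$, and coincides with $\Gamma$ near the origin. The bounding rays of $\Gamma$ are defined over $K$. Since $\Gamma$ contains $(3,1)$, the ray at its counterclockwise end has polar angle
$$\theta\in[\arctan\tfrac13,\ \pi+\arctan\tfrac13].$$

*Step (3): this ray gives an edge.* Suppose that $\theta<\pi/2$, and let $\lambda\in K_{>0}$ be the slope of the ray. Then $C\subseteq\Gamma\subseteq\{y\le\lambda x\}$. For small $\varepsilon'$, the inequalities defining $\Lambda(\lambda,\varepsilon')$ describe a non-empty open subset of $\mathbb R^2$ inside $\overline C$. So $C$ meets $\Lambda(\lambda,\varepsilon')$ for all small $\varepsilon'$. By Lemma A.1, $C$ has an edge at $\lambda$.

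Suppose instead that $\theta\ge\pi/2$. The map $L$ is rational and has determinant $3$, so it preserves orientation. It sends $(1,0)$ to $(1,2)$ and $(0,1)$ to $(-2,-1)$. Thus $L(\Omega)$ is the sector of polar angles $(\arctan2,\ \pi+\arctan\frac12)$, which include $\theta$. The counterclockwise bounding ray of $L^{-1}(\Gamma)$ therefore points into $\Omega$, and the preceding argument applies to $L^{-1}(C)$. □

Now we prove the three points of the theorem.

**Point (1).** For each assumption predicate $a$, let $T_a$ be the set of all $\lambda\in K_{>0}$ at which some claim set of $a$ has an edge. Then $|T_a|\le|\Delta|$. By Lemmas A.1 and A.2, to prove $\nu\in T_c$ it suffices to exhibit a set $S$ as in Lemma A.2 with an edge at $\nu$. Let $S_a$ and $S_b$ denote claim sets with edges at $\lambda\in T_a$ and $\mu\in T_b$.

(I1) The set $S=S_a\cap\Omega$ has an edge at $\lambda$.

(I2) Choosing no claim set gives $S=\Omega_q$, which has an edge at $q$. If $\lambda<q$, choosing $S_a$ gives $S=S_a\cap\Omega_q$, which has an edge at $\lambda$.

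(I3) If $(x,u)\in S_a\cap\Omega$, $(x,v)\in S_b\cap\Omega$ and $y<u+v$, then $y<(\lambda+\mu)x$. Conversely, choose $\varepsilon$ with $\Lambda(\lambda,\varepsilon)\subseteq S_a$ and $\Lambda(\mu,\varepsilon)\subseteq S_b$. Let $(x,y)\in\Omega_{\lambda+\mu}$ with $x<\varepsilon$. Taking $u/x$ and $v/x$ just below $\lambda$ and $\mu$ shows that $(x,y)\in S$. So $S$ has an edge at $\lambda+\mu$.

(I4) If $(x,u)\in S_a\cap\Omega$, $(u,v)\in S_b\cap\Omega$ and $y<v$, then $y<\mu u\le\lambda\mu x$. Conversely, choose $\varepsilon$ as before, and let $(x,y)\in\Omega_{\lambda\mu}$ with $x<\min(\varepsilon,\varepsilon/\lambda)$. Taking $u/x$ and $v/u$ just below $\lambda$ and $\mu$ shows that $(x,y)\in S$. So $S$ has an edge at $\lambda\mu$.

It remains to show that $T_z\neq\emptyset$ for each input $z$. The claim sets of $\mathit{gap}$ have union $B_0$. The claim sets of $\mathit{cut}$ cover $K^2$, and each of them is also a support set of $\mathit{gap}$. By (∗), each is contained in or disjoint from $B_0$. Let $C$ and $\lambda$ be given by Lemma A.3.

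If $C$ has an edge at $\lambda$, then $\lambda\in T_{\mathit{cut}}$. If $L^{-1}(C)$ has an edge at $\lambda$, then (G3) gives $S=L^{-1}(C)\cap\Omega$, so $\lambda\in T_{\mathit{rot}}$. Rules (G4) and (G5) have the form (I1), so $\lambda\in T_z$ in both cases.

**Point (2).** We give each assumption predicate a partition of $K^2$ into *blocks*, each defined by boundedly many constraints.

For a name $a$ with $T_a=\{s_1<\dots<s_k\}$, put $s_0=0$ and $s_{k+1}=\infty$. The blocks of $a$ are $\{x\le0\}$, $\{x>0,\ y\le0\}$, and the *sectors*
$$\{(x,y)\in\Omega: s_{i-1}\le y/x<s_i\}\qquad(1\le i\le k+1).$$
We call $s_i$ the *top* of this sector.

For an input $z$, choose $\lambda\in T_z\cap(1,2)$. The blocks of $\mathit{rot}$ are $\{x\le0\}$, $\{x>0,\ y\le0\}$ and $\Omega$. The blocks of both $\mathit{gap}$ and $\mathit{cut}$ are
$$B_0,\qquad B_-=\{y<\lambda x,\ y<2x\},\qquad B_+=\{y\ge\lambda x,\ y>x\}.$$
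These three sets are pairwise disjoint. They cover the plane, for the following reasons.

- If $2x\le y<\lambda x$, then $x<0$. So $y<x$, and the point is in $B_0$.
- If $\lambda x\le y\le x$, then $x\le0$. So $2x\le y$, and the point is in $B_0$.

For each most general argument and each choice of one block for each of its assumptions, add the constraints that place the assumptions in those blocks. Let $\Delta$ consist of the consistent results. It is instance-disjoint, covers all ground arguments, and has size $O(s)$. Every support set lies in a block. By (∗), it remains to check that every claim set is a union of blocks.

- For (I1), the claim sets are the sectors of $a$. Their bounding slopes lie in $T_c\cup\{0,\infty\}$.
- For (I2), the claim sets are sectors of $a$ intersected with $\Omega_q$, and the same holds.
- For (I3) and (I4), only sectors are consistent choices. Sectors with tops $\sigma$ and $\sigma'$ give the claim sets $\Omega_{\sigma+\sigma'}$ and $\Omega_{\sigma\sigma'}$, respectively. These indices lie in $T_c\cup\{\infty\}$.
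- For (G1) and (G2), the claim sets are among $B_0,B_-,B_+$.
- For (G3), let $(x',y')=L(x,y)$ with $(x,y)\in\Omega$. Then $y'-\lambda x'=(2-\lambda)x+(2\lambda-1)y>0$ and $y'-x'=x+y>0$. So $L(\Omega)\subseteq B_+$, and the only claim set is $\Omega$.
- For (G4), the claim sets are $\Omega_\lambda$ and $\Omega\setminus\Omega_\lambda$, where $\lambda\in T_z$.
- For (G5), the only claim set is $\Omega$.

**Point (3).** Repeat the construction of Point (2), but give $\mathit{gap}$ and $\mathit{cut}$ the two blocks $B_0$ and $K^2\setminus B_0$. Both $\Omega$ and $L(\Omega)$ are disjoint from $B_0$. So each of (G3)–(G5) has the single claim set $\Omega$, and no element of $T_z$ is needed. □

### Proof of Theorem 6.1

Write $p=p^+-p^-$, where each of $p^+$ and $p^-$ is $z_1$ plus a possibly empty sum of monomials with positive coefficients. Take inputs $z_1,\dots,z_n$ and one name for each other subexpression of $p^+$ and $p^-$. Use $q\in T_c$ for constants, (I3) for sums and (I4) for products. Finally, use (I1) to include the sets of $p^+$ and $p^-$ in a set $T_e$.

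This acyclic system has three properties.

(a) In any solution, $T_e$ contains $p^+(\xi)$ and $p^-(\xi)$ for every $\xi\in T_{z_1}\times\dots\times T_{z_n}$.

(b) If $\xi\in(K\cap(1,2))^n$ is a zero of $p$, evaluation at $\xi$ gives a proper solution in which every set has at most one element.

(c) Leaving all inputs empty gives a weak solution in which every set has at most one element and $T_e=\emptyset$.

For $E_p$, add the inclusion $\frac12(T_e+T_e)\subseteq T_e$.

For $E_{p,m}$, instead put $e_0=e$ and add $2\in T_{d_0}$ and, for $0\le j<m$,
$$T_{d_j}\cdot T_{d_j}\subseteq T_{d_{j+1}},\qquad T_{e_j}+T_{d_j}\cdot T_{e_j}\subseteq T_{e_{j+1}}.$$

In each case the framework is given by Definition 5.3. The assignments in (b) and (c) extend to both systems with sets of at most one element. Points (1) and (3) now follow from Theorem 5.4(2) and (3).

For Point (2), take a splitting $\Delta$ and the solution given by Theorem 5.4(1). Since $p$ has no zero in $K_{>0}^n$, property (a) gives $|T_e|\ge2$.

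For $E_p$ this is impossible, because the midpoint of two consecutive elements of the finite set $T_e$ would belong to $T_e$.

For $E_{p,m}$, put $N_j=2^{2^j}$, so that $N_j\in T_{d_j}$. We claim that $T_{e_j}$ contains a progression $\{s+i\delta:0\le i<N_j\}$ with $\delta>0$. This holds for $j=0$. If it holds for $j$, then $T_{e_{j+1}}$ contains
$$(1+N_j)s+(i+N_ji')\delta\qquad(0\le i,i'<N_j),$$
which is a progression of length $N_j^2=N_{j+1}$. Hence $|\Delta|\ge|T_{e_m}|\ge2^{2^m}$. □

### Proof of Corollary 6.3

Let $K_0=\mathbb Q(\beta)$. Choose a rational $q<\beta$ such that $[q,\beta)$ contains no conjugate of $\beta$. Then $\gamma=1/(\beta-q)$ exceeds all its other real conjugates. Choose a rational $q'<\gamma$ above those conjugates, and a rational $s>0$ with $\xi=s(\gamma-q')\in(1,2)$.

Then $K_0=\mathbb Q(\xi)$, and $\xi$ is the only positive root of its minimal polynomial $p$. By Theorem 6.1, $E_p$ has a splitting over $K$ iff $\xi\in K$. □

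### Proof of Corollary 6.4

For rational $\rho\in(1,2)$, the framework $E_{z-\rho}$ has a splitting by Theorem 6.1(1). Its most general arguments $\alpha_1$ and $\alpha_2$ from (G1) and (G2) do not depend on $\rho$.

Neither of them shares an instance with another argument. The argument $\alpha_1$ is not attacked, so it is never split. It is the only attacker of $\alpha_2$, and its attack is partial but not full. Thus every terminating run splits $\alpha_2$ against $\alpha_1$.

The resulting claim sets partition the plane independently of $\rho$. Each is contained in or disjoint from $B_0$ [9, Prop. 7.17]. Lemma A.3 gives one of them, $C$, and a slope $\lambda_0$, both independent of $\rho$.

Later steps only replace arguments by parts of them, and preserve the set of all ground instances. So $C$ is a union of claim sets of the output. By Lemma A.1 and the proof of Theorem 5.4(1), the output gives a solution with $\lambda_0\in T_z$. Since $|T_e|\le1$, property (a) above forces $\lambda_0=\rho$. Hence no run terminates when $\rho\ne\lambda_0$. □

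### Proof of Theorem 6.5

*Step (1): a universal equation.* By the DPRM theorem, there is an integer polynomial $R(t,N,\mathsf y)$ such that, for integers $t\ge1$ and $N$, it has an integer zero $\mathsf y$ iff $N\in W_t$. Form the sum of the squares of:

- $R(t,N,\mathsf y)$;
- $2N(r-1)-1$;
- copies of the polynomial $D$ of Theorem 3.1, with fresh witnesses, applied to $N$ and to each component of $\mathsf y$.

Call the result $U(t,r,x_1,\dots,x_l)$, where the $x_i$ are all the variables other than $t$ and $r$. For an integer $t\ge1$ and a rational $r$, it has a rational zero iff $r=1+\frac1{2N}$ for some $N\in W_t$.

*Step (2): moving the witnesses into $(1,2)$.* Substitute
$$x_i=\frac{2u_i-3}{w_i^2-2}$$
and multiply by $\prod_i(w_i^2-2)^{1+\deg U}$. This gives an integer polynomial $P(t,r,\mathsf u,\mathsf w)$ that is divisible by $w_1^2-2$.

The denominators do not vanish at rational points. Moreover, every rational $x_i$ is obtained from some rational $u_i,w_i\in(1,2)$: choose $w_i$ so close to $\sqrt2$ that $|x_i(w_i^2-2)|<1$, and solve for $u_i$. Thus, for every integer $t\ge1$:

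(i) every rational zero of $P(t,\cdot)$ has $r=1+\frac1{2N}$ for some $N\in W_t$;

(ii) for every $N\in W_t$, there is a rational zero of $P(t,\cdot)$ with $r=1+\frac1{2N}$ and all coordinates in $(1,2)$.

*Step (3): the framework.* Take the cut system that defines $E_P$, with $r$ in the role of $z_1$. Treat $t$ as a constant, introduced by a single inclusion, instead of as an input. Add fresh names $g,h$ and the inclusions
$$1\in T_g,\qquad T_g\cdot T_r\subseteq T_h,\qquad \{2\}\cup\{s\in T_h:s<2\}\subseteq T_g.$$
Let $F(t)$ be the framework of this system. The parameter occurs only in one constraint, $Y<tX$.

*Step (4): the lower bound.* Let $\Delta$ be a splitting over ℚ, and take the solution given by Theorem 5.4(1). Pick one value from each input set. Since $|T_e|\le1$, property (a) shows that these values form a zero of $P(t,\cdot)$. By (i), $T_r$ contains $\rho=1+\frac1{2N}$ for some $N\in W_t$. This proves Point (1).

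Since $\rho^N<\exp(1/2)<2$, induction gives $1,\rho,\dots,\rho^N\in T_g$. Hence $|\Delta|\ge|T_g|>N\ge\min W_t$.

*Step (5): the upper bound.* Let $N=\min W_t$ and $\rho=1+\frac1{2N}$. Evaluate the system of $E_P$ at the zero given by (ii), and put
$$T_g=\{\rho^j: j\ge0,\ \rho^j<2\}\cup\{2\},\qquad T_h=\rho\,T_g.$$
This is a proper solution. Bernoulli's inequality gives $\rho^{2N}\ge2$, so $|T_g|=|T_h|\le2N+1$. All other sets have at most one element, and no inclusion has two of its sources among $g,h$. So the cost is $O(N)$, and Theorem 5.4(2) completes the proof of Point (2).

*Step (6): Point (3).* Empty inputs give a weak solution of bounded cost, with $T_g=\{1,2\}$ and $T_h=\emptyset$. Theorem 5.4(3) yields the disjunctive splitting.

Over $\mathbb Q(\sqrt2)$, set $w_1=\sqrt2$ and all other inputs to $3/2$. This is a zero of $P(t,\cdot)$ for every $t$. The construction of Step (5), with this zero and $N=1$, yields a splitting of bounded size. □

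### Proof of Corollary 6.6

By Kleene's recursion theorem with parameters, there is a computable sequence $(t_i)$ such that
$$W_{t_i}=\begin{cases}\{f(t_i)+1,\ 1\}&\text{if the $i$-th Turing machine halts,}\\ \{f(t_i)+1\}&\text{otherwise.}\end{cases}$$
By Theorem 6.5(2), every $F(t_i)$ has a splitting, so the algorithm terminates on it.

If machine $i$ does not halt, the output has more than $f(t_i)$ arguments. If machine $i$ halts, $F(t_i)$ has a splitting of size at most $\kappa$. Were the corollary false, the output would then have at most $f(t_i)$ arguments, and counting them would decide the halting problem. □

### Proof of Corollary 6.7

Let $p_t=P(t,3/2,\mathsf u,\mathsf w)$, with $P$ as in the proof of Theorem 6.5. Its length and number of variables are bounded independently of $t$. By (i) and (ii), it has a rational zero with all coordinates in $(1,2)$ if $1\in W_t$, and no rational zero otherwise.

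By Theorem 6.1, the acyclic framework $E_{p_t,m}$ has size $O(m)$, and there is an integer constant $\kappa'$ such that:

- if $1\in W_t$, it has a splitting of size at most $\kappa'm$;
- if $1\notin W_t$, each of its splittings has at least $2^{2^m}$ arguments.

Whether $1\in W_t$ is undecidable. For Point (1), fix $m$ with $2^{2^m}>\kappa'm$ and take $k=\kappa'm$.

For Point (2), fix any $m\geq 1$. If the algorithm returned fewer than $2^{2^m}$ arguments on $E_{p_t,m}$ for every $t$ with $1\in W_t$, then counting its output would decide whether $1\in W_t$. □
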